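\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\VR}{V_{\mathrm{Rub}}}
\newcommand{\tO}{\widetilde{O}}
\allowdisplaybreaks

\title{Sharp Calibration Limits for Means under Bayesian Bootstrap based Gaussian Copula Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple imputation supports valid inference when the variation between imputations reflects the actual estimation error. The Bayesian bootstrap-based Gaussian copula model (BBGC) of Kim et al.\ (2025) draws each marginal distribution from its own Bayesian bootstrap. Its theory treats one margin at a time, whereas an imputed value depends on several margins at once.

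We determine how well independent draws of the margins can calibrate Rubin's rules for linear combinations of means. The data are missing completely at random, the margins are smooth and symmetric, and first the sample size and then the number of imputations tend to infinity. Let $\kappa$ be the limiting ratio of Rubin's variance estimate to the true variance. For normal margins and entries missing independently at rate $m$, the sharp bounds for BBGC over all dimensions and correlation matrices are $1-4m^2/27\le\kappa\le 1/m$. Changing the Dirichlet parameter from $1$ to $1/m$ gives $23/27\le\kappa\le1$. The ratio $27/23$ of these bounds is optimal at every missing rate. No regular scheme that draws the margins independently around their empirical distributions achieves a smaller one, even if it knows the correlation matrix.

Both normality and independent missingness matter. If variables are lost in blocks of size $b\ge2$, no such scheme has a bounded ratio, and the infimum of $\kappa$ for BBGC is $1/(bm)$ once $bm\ge3/2$. If instead one margin is non-normal, the infimum for BBGC is of order $1/p$ in dimension $p$. Sharing one bootstrap weight across each row gives $\kappa=1$ for normal margins and $\kappa\ge1/2$ for the other symmetric margins.
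\end{abstract}

\section{Introduction}
Incomplete tables are routine in surveys, clinical studies and manufacturing. They are often analyzed by multiple imputation. The table is completed several times, each copy is analyzed separately, and the results are pooled by the rules of \citet{rubin1987}. The pooled interval is reliable when the copies differ by the right amount. For the mean of a single variable, imputation from the Bayesian bootstrap has this property in large samples (\citealt{rubin1981}; \citealt{rubinschenker}).

For several variables, the Gaussian copula offers a way to impute without specifying parametric margins (\citealt{hoff}; \citealt{zhao}; \citealt{hollenbach}). Most implementations fix each margin at its empirical cumulative distribution function (CDF). \citet{kim2025} proposed the Bayesian bootstrap-based Gaussian copula model (BBGC), which draws the margins column by column and then draws the correlation matrix given the margins. They studied the uniform error of a single drawn margin and reported accurate point imputations at high missing rates. They did not study intervals computed from the completed data.

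There is a reason to examine these intervals. The empirical CDFs of different columns come from overlapping sets of rows, so their errors are correlated. Independent draws omit this correlation, and the omitted terms involve all pairs of columns. It is not evident that the damage stays bounded as the dimension grows, or whether another distribution for the margins would remove it.

Earlier work gives general descriptions of such effects. Rubin's variance estimator can be biased in either direction (\citealt{meng}; \citealt{robinswang}; \citealt{yangkim}), and \citet{kim2004} tuned the imputation prior to remove its finite-sample bias in linear regression. For a Bayesian imputer with a valid model, \citet{xiemeng} showed under regularity conditions that doubling the estimate is conservative. That result does not cover BBGC, which is a cut posterior: the copula does not feed back into the margins. \citet{smith} derived normal limits for such cut posteriors with parametric margins. \citet{pompe} showed that parametric cut posteriors can undercover or overcover, and restored coverage by using the same bootstrap weights in every module. To our knowledge, the worst-case error caused by independent draws of the margins has not been determined, nor has the best distribution for these draws.

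In this paper we answer both questions for linear combinations of means with normal margins, in the limit of large samples and many imputations. When entries are missing independently, a nominal $95\%$ BBGC interval has limiting coverage above $92.9\%$ in every dimension. At a common missing rate $m$, however, it can be too long by any factor below $m^{-1/2}$. A change of the Dirichlet parameter, followed by a fixed inflation, gives valid intervals that are at most $\sqrt{27/23}<1.084$ times as long as an exact interval with the same center. Our main lower bound shows that this factor cannot be reduced by any independent draws that are regular in the sense of Definition~\ref{def:reg}. We also show by examples that blockwise missingness, or a single smooth symmetric non-normal margin, can make BBGC undercover even after the variance estimate is doubled.

We assume throughout that data are missing completely at random (MCAR). This is the favorable case for BBGC. Under general missingness at random the empirical CDF of a column need not be consistent (\citealt{feldman}), and the Bayesian bootstrap is centered at that CDF.

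Section~\ref{sec:pre} describes the model and the imputation schemes. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates the bounds numerically, and Section~\ref{sec:con} discusses their scope. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $\phi$ and $\Phi$ be the density and CDF of a standard normal variable $N$. We write $\circ$ for the entrywise matrix product and $\preceq$ for the positive semidefinite order. The complete data are
\[
X_{ij}=g_j(Z_{ij}),\qquad Z_1,\ldots,Z_n\overset{iid}{\sim}N(0,R),
\]
where $R$ is a positive definite $p\times p$ correlation matrix. Throughout, each $g_j$ is strictly increasing and twice continuously differentiable, $g_j''$ has polynomial growth, and $g_j-g_j(0)$ is odd. The margins are therefore symmetric. Examples are the normal margins, for which $g_j$ is linear, and the uniform margins. Locations play no role in the analysis, so we take $g_j(0)=0$.

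Let $S_i$ be the set of observed variables in row $i$, and let $O_{ij}=I(j\in S_i)$. The $S_i$ are i.i.d.\ and independent of the $Z_i$. We drop the index $i$ for a generic row. Put $q_j=\E O_j$ and $m_j=1-q_j$. We assume that every variable, and every pair of variables, is observed with positive probability.

Missingness is \emph{entrywise} if $O_1,\ldots,O_p$ are independent. It is \emph{blockwise with size $b$ and rate $m$} if the variables are divided into blocks of size $b$, and each block is independently missing as a whole with probability $m$ and otherwise observed. Size $b=1$ is entrywise missingness at a common rate. In these cases we write $q=1-m$.

Let $\Omega_S$ be the inverse of the submatrix $R_{SS}$, padded with zeros to size $p\times p$, and put $J=\E\,\Omega_S$. Then $\E(Z\mid S,Z_S)=R\Omega_SZ$ and $J$ is positive definite. For $j\in S$, the $j$-th row of $R\Omega_S$ is the $j$-th unit vector, so $(RJ)_{jj}=q_j$.

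\subsection{Gaussian Copula Imputation}
A \emph{scheme} is a rule that, given the observed data, draws margins $F_1^*,\ldots,F_p^*$ and a positive definite correlation matrix $R^*$. Each $F_j^*$ is nondecreasing and right-continuous with values in $[0,1]$. For the analysis we pass to the latent scale and put
\[
G_j=F_j^*(g_j(\cdot)),\qquad T_j=\Phi^{-1}(G_j(\cdot)),\qquad
Q_j(z)=\inf\{y:G_j(y)\ge\min(\Phi(z),G_j(\infty))\}.
\]
An observed entry receives the score $T_j(Z_{ij})=\Phi^{-1}(F_j^*(X_{ij}))$. The missing scores $Z_{il}^*$ are drawn from their conditional distribution under $N(0,R^*)$, independently across rows. The imputed value is $g_l(Q_l(Z_{il}^*))$. This is the quantile of $F_l^*$ at level $\Phi(Z_{il}^*)$, where levels above $F_l^*(\infty)$ are sent to the top of the support.

We write $\widehat G_j$ for the empirical CDF of the observed $Z_{ij}$, and $\bar G_j$ for the CDF of $Q_j(N)$ with $Q_j$ held fixed. Thus $\bar G_j(y)=G_j(y)$ if $G_j(y)<G_j(\infty)$, and $\bar G_j(y)=1$ otherwise. A scheme is \emph{column-wise} if $F_1^*,\ldots,F_p^*$ are conditionally independent given the data.

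\subsection{Bayesian Bootstrap}
Let $n_j=\sum_iO_{ij}$. Given positive weights $\xi_{ij}$, define
\begin{equation}\label{eq:bb}
F_j^*(x)=\frac{n_j}{n_j+1}\cdot\frac{\sum_iO_{ij}\xi_{ij}I(X_{ij}\le x)}{\sum_iO_{ij}\xi_{ij}}.
\end{equation}
Then draw $R^*$ from its posterior given the observed scores, using their normal likelihood and a prior $\Pi$ with positive density on the positive definite correlation matrices. The normalized inverse-Wishart prior is one such prior.

The \emph{Dirichlet scheme} with parameters $t_1,\ldots,t_p$ uses independent gamma weights $\xi_{ij}$ with mean $1$ and variance $t_j$. The normalized weights of column $j$ then follow $\mathrm{Dir}(1/t_j,\ldots,1/t_j)$, and $t_j=0$ means equal weights. We use three particular schemes.
\begin{itemize}
\item \emph{BBGC} is the Dirichlet scheme with $t_j=1$.
\item The \emph{rate-adjusted scheme} is the Dirichlet scheme with $t_j=1-n_j/n$.
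\item The \emph{shared scheme} takes $\xi_{ij}=\xi_i$, with independent standard exponential $\xi_i$.
\end{itemize}
\citet{kim2025} define the bootstrap separately for each column, which we read as independence of the weights. The shared scheme has the same distribution for each single margin. Their sampler updates $R$ by rescaling an inverse-Wishart draw. We analyze the posterior that they define, and make no claim about that update.

\subsection{Rubin's Rules}
The target is $\psi=\E(a^TX)$ for a fixed $a\ne0$. Run a scheme $M$ times independently. Let $\hat\psi_k$ and $\hat\sigma_k^2$ be the sample mean and variance of $a^TX_i$ in the $k$-th completed table. Rubin's rules use
\[
\bar\psi=\frac1M\sum_{k=1}^M\hat\psi_k,\qquad
\widehat V=\frac1M\sum_{k=1}^M\frac{\hat\sigma_k^2}{n}+\frac{1+1/M}{M-1}\sum_{k=1}^M(\hat\psi_k-\bar\psi)^2,
\]
and report $\bar\psi\pm z\widehat V^{1/2}$ for a normal quantile $z$.

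\section{Calibration of Column-wise Imputation}\label{sec:main}
\subsection{Regular Schemes and Limiting Coverage}
Our lower bound applies to the following class, which places no restriction on the size of the asymptotic variance of the draws.

\begin{definition}\label{def:reg}
A scheme is regular at a given data distribution if the following hold as $n\to\infty$.
\begin{itemize}
\item[(R1)] For each $j$, $\sup_z|G_j(z)-\Phi(z)|/\{n^{-1/2}\phi(z)^{1/4}+n^{-1}\}=O_P(1)$.
\item[(R2)] With probability tending to one, all observed scores lie in $[-\log n,\log n]$, and $|Q_j(z)|\le(1+|z|)\log n$ for all $j$ and $z$.
\item[(R3)] For all odd continuous functions $c_1,\ldots,c_p$ of polynomial growth, there is a constant $\tau(c)\ge0$ such that the conditional law of $\sqrt n\sum_j\int c_j\,d(\bar G_j-\widehat G_j)$ given the data converges weakly in probability to $N(0,\tau(c))$.
\item[(R4)] $R^*\to R$ in probability.
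\end{itemize}
\end{definition}

Conditions (R1) and (R2) control the tails of the drawn margins. Condition (R3) says that the draws are asymptotically normal around the empirical CDFs. The law of $F_j^*$ may depend on all columns, on the missing rates and on the true $R$.

\begin{lemma}\label{lem:reg}
The Dirichlet schemes with fixed parameters are regular, with
\[
\tau(c)=\sum_j t_j\,\E c_j(N)^2/q_j.
\]
So is the rate-adjusted scheme, with $m_j$ in place of $t_j$. The shared scheme is regular with $\tau(c)=\Var\{\sum_jO_jc_j(Z_j)/q_j\}$.
\end{lemma}

An error in margin $j$ affects the imputations of column $j$ directly, and those of other columns through the scores. Its total effect is described by the odd function
\begin{equation}\label{eq:c}
c_j=m_ja_jg_j-\sum_{l\ne j}a_l(RJ)_{lj}\,g_{lj},\qquad
g_{lj}(z)=\int_0^z\E\{g_l'(Z_l)\mid Z_j=y\}\,dy.
\end{equation}
Define
\begin{align}
V&=\Var(\zeta),\qquad \zeta=\E(a^TX\mid S,Z_S)+\sum_jO_jc_j(Z_j)/q_j,\label{eq:V}\\
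\VR&=\Var(a^TX)+\E\Var(a^TX\mid S,Z_S)+\tau(c).\label{eq:VR}
\end{align}

\begin{theorem}[Limiting coverage]\label{thm:limit}
We have $V>0$. For every regular scheme, as $n\to\infty$ and then $M\to\infty$,
\[
\sqrt n(\bar\psi-\psi)\overset{d}{\to}N(0,V),\qquad n\widehat V\overset{P}{\to}\VR.
\]
Hence the coverage of $\bar\psi\pm z\widehat V^{1/2}$ tends to $2\Phi(z\sqrt\kappa)-1$, where $\kappa=\kappa(a)=\VR/V$.
\end{theorem}

The decomposition has the same form as in the parametric theory of \citet{robinswang}. The additional work concerns the nonparametric scores and quantiles, which are unbounded and discontinuous. Note that $V$ is the same for all regular schemes. They differ only in the uncertainty that they report.

\subsection{Exact Bounds for BBGC}
For normal margins we absorb the scales into $a$ and take $g_j(z)=z$. Each $c_j$ is then linear, and we identify $c$ with its vector of slopes $(I-JR)a$. Put
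\[
A=I-R^{1/2}JR^{1/2},\qquad \alpha=R^{1/2}a,\qquad x=c^T(R\circ C)c,
\]
where $C$ is the covariance matrix of $(O_j/q_j)_{j\le p}$. The eigenvalues of $A$ are the fractions of missing information for the mean vector. For $\lambda>0$ let
\begin{equation}\label{eq:gamma}
\gamma(\lambda)=\min_{0\le f\le1}\Big(1-f^2+\frac{f^3}{\lambda}\Big)=
\begin{cases}1-4\lambda^2/27,&\lambda\le3/2,\\ 1/\lambda,&\lambda\ge3/2.\end{cases}
\end{equation}

\begin{lemma}\label{lem:normal}
For normal margins and any regular scheme, $0\preceq A\prec I$ and
\[
V=\alpha^T(I+A+A^2)\alpha+x,\qquad \VR=\alpha^T(I+A)\alpha+\tau(c).
\]
If $\tau(c)\ge x/\lambda$ for some $\lambda>0$, then $\kappa\ge\gamma(\lambda)$.
\end{lemma}

Exact calibration requires $\tau(c)=\alpha^TA^2\alpha+x$. The first term comes from the sampling of the rows, and the second from the loss of entries. Under entrywise missingness $x$ is a sum over columns, so independent draws can reproduce it. They cannot in general reproduce the first term. The proof shows, however, that this term is at most a fraction $\max_ff^2(1-f)=4/27$ of $V$, whatever the dimension.

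\begin{theorem}[Sharp bounds for BBGC]\label{thm:bbgc}
Suppose that the margins are normal and BBGC is used.
\begin{itemize}
\item[(i)] Under any MCAR mechanism, $\kappa\ge\gamma(\lambda)$ whenever $\lambda>0$ bounds the largest eigenvalue of the covariance matrix of $(O_j/\sqrt{q_j})_{j\le p}$.
\item[(ii)] Under blockwise missingness with size $b\ge1$ and rate $m\in(0,1)$,
\[
\inf_{p,R,a}\kappa=\gamma(bm).
\]
\item[(iii)] Under entrywise missingness at a common rate $m\in(0,1)$, $\sup_{p,R,a}\kappa=1/m$.
\end{itemize}
\end{theorem}

For entrywise missingness with arbitrary rates, (i) applies with $\lambda=1$. It gives $\kappa\ge23/27$, so a nominal $95\%$ interval has limiting coverage above $92.9\%$. For blocks, the worst case changes form at $bm=3/2$, and doubling $\widehat V$ is insufficient once $bm>2$.

\subsection{The Best Column-wise Scheme}
Undercoverage alone can be reduced by inflating $\widehat V$, at the price of longer intervals for other targets. The quantity that a common inflation cannot change is the \emph{spread} $\sup_a\kappa(a)/\inf_a\kappa(a)$. Our main theorem determines its best possible worst-case value.

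\begin{theorem}[Optimal calibration]\label{thm:opt}
Suppose that the margins are normal.
\begin{itemize}
\item[(i)] Under entrywise missingness with arbitrary rates, the rate-adjusted scheme satisfies $23/27\le\kappa\le1$ for all $p$, $R$ and $a$.
\item[(ii)] For every $m\in(0,1)$ and $\epsilon>0$, there are $p$, $R$ and three vectors $a^{(1)},a^{(2)},a^{(3)}$ with the following property. Under entrywise missingness at rate $m$, every regular column-wise scheme satisfies
\[
\frac{\max_r\kappa(a^{(r)})}{\min_r\kappa(a^{(r)})}\ge\frac{27}{23}-\epsilon.
\]
\item[(iii)] Under blockwise missingness with any size $b\ge2$ and rate $m\in(0,1)$, statement (ii) holds with $1/\epsilon$ in place of $27/23-\epsilon$.
\end{itemize}
\end{theorem}

By (i), the rate-adjusted scheme with variance estimate $(27/23)\widehat V$ gives asymptotically valid intervals for all $a$. Their length exceeds that of $\bar\psi\pm z(V/n)^{1/2}$ by less than $8.4\%$ in the limit. By (ii), no regular column-wise scheme, combined with any inflation factor common to all targets, is valid with a smaller worst-case excess. The matrix $R$ is chosen before the scheme, so the lower bound also holds for a scheme designed for that matrix.

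Theorem~\ref{thm:bbgc} bounds the spread of BBGC by $1/\{m\gamma(m)\}$, which tends to $27/23$ as $m\to1$. In this setting, then, the original Bayesian bootstrap is nearly optimal at very high missing rates.

\subsection{Non-normal Margins}
A copula model is attractive because its margins need not be normal. Among the symmetric margins considered here, however, only the normal ones give BBGC a guarantee that is free of the dimension.

\begin{theorem}\label{thm:nonnormal}
Use BBGC under entrywise missingness at a common rate $m\in(0,1)$.
\begin{itemize}
\item[(i)] For all margins as in Section~\ref{sec:pre} and all $R$ and $a$, $\kappa\ge1/\{2+(p-1)q\}$.
\item[(ii)] Fix any nonlinear $g_1$ as in Section~\ref{sec:pre}. There is a constant $K=K(g_1,m)$ such that, for all large $p$, some $R$ with smallest eigenvalue at least $1/4$ gives $\kappa\le K/p$ for the target $\psi=\E X_1$.
\end{itemize}
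\end{theorem}

For example, the interval for the mean of one uniform variable can have limiting coverage arbitrarily close to zero. The model is correctly specified in this example, and $R$ is far from singular.

\subsection{Shared Weights}
These limits come from the independence of the draws. Sharing the weights, as \citet{pompe} do across parametric modules, removes the dependence on the dimension.

\begin{proposition}\label{prop:shared}
Under any MCAR mechanism, the shared scheme has $\kappa=1$ for normal margins, and $\kappa\ge1/2$ for all margins as in Section~\ref{sec:pre}.
\end{proposition}

Thus the doubling rule of \citet{xiemeng} is valid again for this scheme.

\section{Numerical Illustration}\label{sec:num}
Table~\ref{tbl} evaluates Theorem~\ref{thm:bbgc} at the four missing rates used by \citet{kim2025}. The entries are computed from the limiting formulas and are not simulation results.

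\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{4}{c}{Missing rate $m$}\\
\cmidrule(lr){2-5}
&10\%&30\%&50\%&70\%\\
\midrule
Worst coverage (\%), $b=1$&95.0&94.8&94.6&94.1\\
Worst coverage (\%), $b=5$&94.6&89.0&78.5&70.5\\
Worst coverage (\%), $b=15$&89.0&64.4&52.6&45.5\\
\midrule
$\sup_{p,R,a}\kappa/\inf_{p,R,a}\kappa$, $b=1$&10.01&3.38&2.08&1.54\\
\bottomrule
\end{tabular}
\caption{Limiting behavior of nominal $95\%$ BBGC intervals with normal margins. For the rate-adjusted scheme, every entry of the last row is $27/23\approx1.17$.}
\label{tbl}
\end{table}

Entrywise deletion produces little undercoverage, so an experiment with this design and normal margins would not reveal the loss that occurs when groups of sensors fail together. That loss does not require an extreme correlation matrix. With a single block, $A=mI$, and Lemma~\ref{lem:normal} gives $\kappa=1-m^2+m^2/\omega$ when $Ra=\omega a$. For the sum of $15$ variables with common correlation $1/2$ and $m=0.7$, the limiting coverage is about $86\%$.

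\section{Conclusion}\label{sec:con}
For means of normal margins under entrywise MCAR missingness, regular independent draws of the margins can calibrate Rubin's variance within a factor $27/23$, and no better in the worst case. A Dirichlet parameter equal to the reciprocal of the missing rate attains this factor. Under blockwise missingness no finite factor is attainable, and with a non-normal margin the worst-case error of BBGC grows linearly with the dimension. When the weights can be shared across a row, Proposition~\ref{prop:shared} favors doing so.

All limits are taken with $p$ fixed before the worst case over $p$ is computed, so the results do not describe samples with $p$ comparable to $n$. Symmetry is used to remove the first-order effect of the error in $R^*$. Skewed margins, ordinal variables and targets such as regression coefficients are not covered, and their sharp constants remain open.

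\section{Appendix}
We write $\tO_P(r_n)$ for $O_P(r_n\log^Kn)$ with a fixed $K$, and $\poly(z)$ for a function $K(1+|z|)^K$ that may change between occurrences. We use the following facts from \citet[Theorem~19.5, Examples~19.7 and~19.11, Lemma~19.24]{vdv}.
\begin{itemize}
\item[(E1)] A class of square-integrable functions that is Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant, is Donsker.
\item[(E2)] The nondecreasing maps $G:\mathbb R\to[0,1]$ have $L^2$ bracketing entropy $O(1/\epsilon)$ under every probability measure. Hence their products with a fixed square-integrable function form a Donsker class.
\item[(E3)] If random members $f_n$ of a Donsker class converge in probability to $f$ in $L^2$, then the sample mean and the population mean of $f_n-f$ differ by $o_P(n^{-1/2})$.
\end{itemize}

\subsection{Approximation of Scores and Quantiles}
Define $z_n>0$ by $\phi(z_n)=n^{-3/5}$, and put $I_n=[-z_n,z_n]$. On $I_n$ let
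\[
h_j=(G_j-\Phi)/\phi,\qquad e_n=n^{-1/2}\phi^{-3/4},
\]
and let both functions vanish elsewhere. Then
\begin{equation}\label{eq:en}
\sup e_n=n^{-1/20},\qquad \E e_n(N)^2\le2z_nn^{-7/10},\qquad \E\{\poly(Z)\phi(Z_j)^{-3/4}\}<\infty.
\end{equation}
Call row $i$ \emph{good} if $Z_{ij}\in I_n$ for all $j$. The fraction of other rows is $O_P(n^{-3/5})$. In an average whose terms are uniformly $\tO_P(1)$, these rows can therefore be added or removed at a cost of $o_P(n^{-1/2})$. By (R2) and $\max|Z_{ij}|=\tO_P(1)$, this applies to the averages of scores and imputed values below.

\begin{lemma}\label{lem:approx}
Under (R1) and (R2), uniformly over $z\in I_n$,
\begin{align}
|h_j(z)|+|T_j(z)-z|+|Q_j(z)-z|&=O_P(1)\,e_n(z),\label{eq:first}\\
T_j(z)-z-h_j(z)&=\tO_P(1)\,e_n(z)^2.\label{eq:second}
\end{align}
If $c$ is odd and has a continuous derivative of polynomial growth, then
\begin{equation}\label{eq:parts}
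\int c\,d\bar G_j=-\int c'h_j\phi+o_P(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Work on the event that the supremum in (R1) is at most $K$. On $I_n$ we have $n^{-1}\le n^{-1/2}\phi^{1/4}$, so $|h_j|\le2Ke_n$. For $z\in I_n$ and $|\delta|\le1/z_n$, the ratio $\phi(z+\delta)/\phi(z)$ is $1+O(z_n|\delta|)$ and is bounded away from zero. Take $\delta=K'e_n(z)$, where $K'$ is a large multiple of $K$. For large $n$, (R1) gives
\[
\Phi(z-\delta)<G_j(z)<\Phi(z+\delta),\qquad G_j(z-\delta)<\Phi(z)<G_j(z+\delta).
\]
These inequalities prove \eqref{eq:first}. The mean value theorem, applied to $h_j(z)\phi(z)=\Phi(T_j(z))-\Phi(z)$, then gives \eqref{eq:second}.

Integration by parts gives $\int c\,d\bar G_j=-\int c'(\bar G_j-\Phi)$. Also $|\bar G_j-G_j|\le1-G_j(\infty)=O_P(1/n)$. Thus $I_n$ contributes $-\int c'h_j\phi+\tO_P(1/n)$. By (R1), the set $z_n<|y|\le\log^2n$ contributes $\tO_P(n^{-1/2-3/20})$. Beyond $\log^2n$, (R2) bounds the tails of $\bar G_j$ by $P(|N|\ge|y|/\log n-1)$, so the remaining contribution is $o_P(1/n)$.
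\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}
\begin{proof}
We condition on the missingness patterns when treating the weights. In the rate-adjusted scheme $t_j\to m_j$ almost surely, and $t_j=0$ identically if $m_j=0$. The same argument therefore covers all the schemes.

For (R1), let $D(u)=\sum_iO_{ij}\xi_{ij}\{I(\Phi(Z_{ij})\le u)-u\}$. Given the weights, $D(u)/(1-u)$ is a martingale in $u$. Doob's inequality gives
\[
\E\sup_{u\le v}D(u)^2\le8n_j(1+t_j)v,\qquad v\le1/2.
\]
Summing over dyadic intervals, and using symmetry for $u\ge1/2$, we obtain
\[
\E\sup_{0<u<1}\frac{D(u)^2}{\min(u,1-u)^{1/2}}=O(n).
\]
Now (R1) follows from $\Phi(-|z|)\le2\phi(z)$ and
\[
G_j(z)-\Phi(z)=\frac{n_j}{n_j+1}\frac{D(\Phi(z))}{\sum_iO_{ij}\xi_{ij}}-\frac{\Phi(z)}{n_j+1}.
\]

For (R2), note that $Q_j$ takes its values among the observed $Z_{ij}$. At observed points, $G_j$ lies between $\xi_{(1)}/(2\sum_iO_{ij}\xi_{ij})$ and $n_j/(n_j+1)$, where $\xi_{(1)}$ is the weight of the smallest observation. Since $1/\xi_{(1)}=O_P(1)$, the scores and $Q_j$ are uniformly $O_P(\sqrt{\log n})$.

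For (R3), the measure $\bar G_j$ differs from the normalized weighted empirical measure by a mass of at most $1/(n_j+1)$, carried by the observations. As $\E c_j(N)=0$,
\[
\sqrt n\sum_j\int c_j\,d(\bar G_j-\widehat G_j)
=\frac1{\sqrt n}\sum_i\sum_j(\xi_{ij}-1)\frac{O_{ij}c_j(Z_{ij})}{q_j}+o_P(1).
\]
Given the data, the terms are independent across $i$. The law of large numbers shows that the conditional variance tends to the stated $\tau(c)$ and that the sum of conditional fourth moments is $O_P(1/n)$. Lyapunov's theorem gives (R3).

For (R4), let $\hat\pi_S$ be the frequency of a nonempty pattern $S$ of positive probability. Let $\widehat\Sigma_S$ be the second moment matrix of the scores in its rows. By \eqref{eq:first} and (R2), $\widehat\Sigma_S\to R_{SS}$ in probability. The likelihood at $R'$ is proportional to $\exp\{-nL_n(R')/2\}$, where
\[
L_n(R')=\sum_S\hat\pi_S\sum_k(\mu_{S,k}-1-\log\mu_{S,k})
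\]
and the $\mu_{S,k}$ are the eigenvalues of $(R'_{SS})^{-1}\widehat\Sigma_S$. A small value of $L_n$ forces all these eigenvalues to be near $1$, and every pair of variables belongs to some pattern. Hence, for each neighborhood of $R$, there is $\eta>0$ such that, with probability tending to one, $L_n\ge2\eta$ outside it and $L_n\le\eta$ on a smaller fixed neighborhood $\mathcal U$. The posterior mass outside the first neighborhood is then at most $e^{-n\eta/2}/\Pi(\mathcal U)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
We compare one imputation with an imputation from the true model.

\emph{Step 1: Coupling.} Let $\varepsilon_i$ be i.i.d.\ $N(0,I_p)$, independent of the $\sigma$-field $\mathcal G$ generated by all $(Z_i,S_i)$ and the draw $(F^*,R^*)$. Put
\[
Y_i=R\Omega_{S_i}Z_i+(R-R\Omega_{S_i}R)^{1/2}\varepsilon_i.
\]
This vector agrees with $Z_i$ on $S_i$, and has the same conditional law as $Z_i$ given the observed data. Generate $Z_i^*$ by the same formula, using $R^*$ and the observed scores.

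Fix a pattern $S$ of probability $\pi_S>0$ and an index $l\notin S$. Write $g=g_l$ and $\Pn=n^{-1}\sum_{i:S_i=S}$. In these rows
\[
Y_{il}=\beta^TZ_i+\sigma^T\varepsilon_i,\qquad
Z_{il}^*=\mu_i+\sigma^{*T}\varepsilon_i,\qquad \mu_i=\sum_{j\in S}\beta_j^*T_j(Z_{ij}),
\]
where $\beta_j=(R\Omega_S)_{lj}$. By (R4), $(\beta^*,\sigma^*)\to(\beta,\sigma)$ in probability. Put $s=|\sigma|>0$ and $s^*=|\sigma^*|$. By \eqref{eq:first}, all good rows satisfy
\begin{equation}\label{eq:close}
|Z_{il}^*-Y_{il}|\le\delta_n(1+|Z_i|+|\varepsilon_i|)
\end{equation}
for a $\mathcal G$-measurable $\delta_n=o_P(1)$.

\emph{Step 2: The quantile error.} Let
\[
\hat f(z)=\Pn\big[I(i\text{ good})\,\phi\{(z-\mu_i)/s^*\}/s^*\big].
\]
The normal density is uniformly Lipschitz in its argument, mean and standard deviation when the latter is near $s$. Since $Y_{il}\sim N(0,1)$, the law of large numbers shows that $\hat f\to\pi_S\phi$ uniformly on compact sets, in probability. Moreover,
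\begin{equation}\label{eq:tight}
\int\phi^{-19/20}\hat f=O_P(1).
\end{equation}
Indeed, on $\{\delta_n\le\delta\}$, \eqref{eq:close} bounds the integral by a constant times
\[
\Pn\,\E\Big[\exp\Big\{\tfrac{19}{40}\big(|Y_{il}|+\delta(1+|Z_i|+|\varepsilon_i|)\big)^2\Big\}\Bigm|\mathcal G\Big].
\]
This has bounded expectation for a small fixed $\delta$, because $19/40<1/2$.

Let $\Delta(z)=g(Q_l(z))-g(z)$. By (R2), $|\Delta|\le\tO_P(1)\poly$ everywhere. Since $\poly\le K\phi^{-1/20}$, \eqref{eq:tight} gives
\[
\int_{I_n^c}(|\Delta|+\Delta^2)(\hat f+\phi)=\tO_P\big(\phi(z_n)^{9/10}\big)=o_P(n^{-1/2}).
\]
On $I_n$, \eqref{eq:first} gives $|\Delta|\le O_P(1)\poly\cdot e_n$. Hence $\sup_{I_n}|\Delta|=o_P(1)$ and
\[
\sqrt n\int_{I_n}|\Delta|\,|\hat f-\pi_S\phi|\le O_P(1)\int\phi^{-4/5}|\hat f-\pi_S\phi|=o_P(1).
\]
The last step uses uniform convergence on compact sets, and \eqref{eq:tight} outside them. As $\int\Delta\phi=\int g\,d\bar G_l$, we conclude that
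\begin{equation}\label{eq:quant}
\int\Delta\hat f=\pi_S\int g\,d\bar G_l+o_P(n^{-1/2}),\qquad \int\Delta^2\hat f=o_P(1).
\end{equation}

\emph{Step 3: Reduction to a conditional mean.} Let $D_i=g(Q_l(Z_{il}^*))-g(Y_{il})$. By \eqref{eq:close}, \eqref{eq:quant} and the polynomial growth of $g'$,
\begin{equation}\label{eq:ms}
\Pn\,\E(D_i^2\mid\mathcal G)=o_P(1).
\end{equation}
The $D_i$ are independent given $\mathcal G$, so $\Pn D_i=\Pn\E(D_i\mid\mathcal G)+o_P(n^{-1/2})$ by Chebyshev's inequality. With $\bar g(\mu,s)=\E g(\mu+sN)$, this becomes
\begin{align}
\Pn D_i={}&\int\Delta\hat f+\Pn\{\bar g(\mu_i,s^*)-\bar g(\beta^{*T}Z_i,s^*)\}\nonumber\\
&+\Pn\{\bar g(\beta^{*T}Z_i,s^*)-\bar g(\beta^TZ_i,s)\}+o_P(n^{-1/2}).\label{eq:three}
\end{align}
The function $\bar g$ is odd in $\mu$. Therefore $I(S_i=S)\bar g(\tilde\beta^TZ_i,\tilde s)$ has mean zero for every fixed $(\tilde\beta,\tilde s)$. By (E1) and (E3), the third term of \eqref{eq:three} is $o_P(n^{-1/2})$.

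\emph{Step 4: The score error.} Put $w(Z)=\partial_\mu\bar g(\beta^TZ,s)=\E\{g'(Z_l)\mid Z_S\}$. The second term of \eqref{eq:three} equals
\begin{equation}\label{eq:score}
\sum_{j\in S}\beta_j\Pn\{w(Z_i)h_j(Z_{ij})\}+o_P(n^{-1/2}).
\end{equation}
To see this, expand in $\mu$ on the good rows. The Taylor remainder and the error from \eqref{eq:second} are at most $\tO_P(1)\sum_j\Pn e_n(Z_{ij})^2=\tO_P(n^{-7/10})$. Replacing $(\beta^*,s^*)$ by $(\beta,s)$ in the linear term costs $o_P(1)\sum_j\Pn\{\poly(Z_i)e_n(Z_{ij})\}$, which is $o_P(n^{-1/2})$ by \eqref{eq:en}.

We next replace each average in \eqref{eq:score} by its population mean, with $h_j$ held fixed. For a fixed $L$, the part with $|Z_{ij}|\le L$ is eventually the product of $(G_j-\Phi)(Z_{ij})$ and a fixed square-integrable function. By (E2) and (E3), the replacement costs $o_P(n^{-1/2})$ there. For the part with $|Z_{ij}|>L$, the sample and population means are each at most $n^{-1/2}K_n$ times a nonnegative quantity with expectation at most
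\[
\E\{\poly(Z)\phi(Z_j)^{-3/4}I(|Z_j|>L)\}.
\]
Here $K_n=O_P(1)$ does not depend on $L$, and the expectation tends to zero as $L\to\infty$. The total cost is thus $o_P(n^{-1/2})$. Since $\E\{w(Z)\mid Z_j\}=g_{lj}'(Z_j)$, the population mean is $\pi_S\int g_{lj}'h_j\phi$. Combining \eqref{eq:parts}, \eqref{eq:quant} and \eqref{eq:three},
\[
\Pn D_i=\pi_S\Big\{\int g_l\,d\bar G_l-\sum_{j\in S}(R\Omega_S)_{lj}\int g_{lj}\,d\bar G_j\Big\}+o_P(n^{-1/2}).
\]

\emph{Step 5: The joint limit.} Multiply by $a_l$ and sum over $S$ and $l\notin S$. Under our centering $\psi=0$, so \eqref{eq:c} gives
\[
\hat\psi-\psi=\frac1n\sum_i\sum_la_lg_l(Y_{il})+\sum_j\int c_j\,d\bar G_j+o_P(n^{-1/2}).
\]
Also $\int c_j\,d\widehat G_j=(nq_j)^{-1}\sum_iO_{ij}c_j(Z_{ij})+o_P(n^{-1/2})$. For the $k$-th imputation we therefore have
\[
\sqrt n(\hat\psi_k-\psi)=\frac1{\sqrt n}\sum_i\zeta_i+\frac1{\sqrt n}\sum_i\eta_i^{(k)}
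+\sqrt n\sum_j\int c_j\,d(\bar G_j^{(k)}-\widehat G_j)+o_P(1),
\]
where $\eta_i^{(k)}$ is $\sum_la_lg_l(Y_{il}^{(k)})$ minus its conditional mean given the observed data.

The variables $\zeta_i,\eta_i^{(1)},\ldots,\eta_i^{(M)}$ are uncorrelated, and the multivariate central limit theorem applies to their sums. Given the data, the third terms are independent of each other and of the $\varepsilon_i^{(k)}$, and they satisfy (R3). For fixed $M$, the vector $(\sqrt n(\hat\psi_k-\psi))_k$ thus converges in law to $(N_0+N_k)_k$. Here $N_0,\ldots,N_M$ are independent centered normal variables with
\[
\Var N_0=V,\qquad \Var N_k=\E\Var(a^TX\mid S,Z_S)+\tau(c)\quad(k\ge1).
\]
By \eqref{eq:ms}, $\hat\sigma_k^2\to\Var(a^TX)$ in probability. Letting $M\to\infty$ proves both limits.

Finally, Gaussian integration by parts gives
\[
\E\{\zeta\,(\Omega_SZ)_j\}=\sum_la_l(RJ)_{lj}\E g_l'(N)+\E c_j'(N)=a_j\E g_j'(N).
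\]
This is nonzero for some $j$, so $V>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal}}
\begin{proof}
Since $\Omega_SR\Omega_S=\Omega_S$, the matrix $R^{1/2}\Omega_SR^{1/2}$ is an orthogonal projection. Together with $J\succ0$, this gives $0\preceq A\prec I$. Let $W=(O_jZ_j/q_j)_{j\le p}$. Then
\begin{equation}\label{eq:cov}
\Cov(\Omega_SZ)=J,\qquad \Cov(\Omega_SZ,W)=I,\qquad \Cov(W)=R+R\circ C.
\end{equation}
We have $\zeta=a^TR\Omega_SZ+c^TW$ and $R^{1/2}c=A\alpha$. Hence
\[
V=\alpha^T(I-A)\alpha+2\alpha^TA\alpha+\alpha^TA^2\alpha+x.
\]
The first two terms of \eqref{eq:VR} are $\alpha^T\alpha$ and $\alpha^TA\alpha$. This proves both formulas.

By \eqref{eq:cov}, $R+R\circ C-J^{-1}$ is the covariance matrix of $W-J^{-1}\Omega_SZ$, so it is positive semidefinite. Therefore
\[
x\ge x_0:=c^T(J^{-1}-R)c=\alpha^TA^3(I-A)^{-1}\alpha.
\]
If $\tau(c)\ge x/\lambda$, we can write
\begin{align*}
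V&=\alpha^T(I-A)^{-1}\alpha+(x-x_0),\\
\VR&\ge\alpha^T(I-A)^{-1}(I-A^2+A^3/\lambda)\alpha+(x-x_0)/\lambda.
\end{align*}
Diagonalize $A$ and use \eqref{eq:gamma}, which also gives $1/\lambda\ge\gamma(\lambda)$. It follows that $\VR\ge\gamma(\lambda)V$.
\end{proof}

\subsection{The Extremal Correlation Matrices}
For a regular column-wise scheme and linear functions $c_j$, conditional independence gives
\[
\tau(c)=\sum_jd_jc_j^2
\]
for some constants $d_j\ge0$, where $c_j$ again denotes the slope. This expression ignores the signs of the $c_j$. We construct targets whose coefficients differ only in sign but which have different fractions of missing information.

\begin{lemma}\label{lem:spike}
Fix $m\in(0,1)$, $f_1,f_2,f_3\in(0,1)$ and a positive definite $b\times b$ correlation matrix $B$. For all large powers of two $L$, there are an $L\times L$ positive definite correlation matrix $R_0$ and vectors $u_1,u_2,u_3\in\{\pm L^{-1/2}\}^L$ with the following property. Take standard normal margins, $R=R_0\otimes B$, and blockwise missingness with size $b$ and rate $m$. If $Bv=\omega v$, $|v|=1$ and $a=u_r\otimes v$, then every regular column-wise scheme has
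\[
\kappa(a)=(1+o(1))(1-f_r^2+sf_r^3),\qquad s=\frac{q}{m\omega}\sum_jd_ja_j^2.
\]
The term $o(1)$ tends to zero as $L\to\infty$, uniformly over the schemes.
\end{lemma}

\begin{proof}
Index the blocks by $y\in\{0,1\}^\nu$, where $L=2^\nu$, and put $u_r(y)=L^{-1/2}(-1)^{y_r}$. These vectors are orthonormal. Let
\[
\ell_r=\frac{m(1-f_r)}{qf_r},\qquad \sigma^2=\frac{L-\ell_1-\ell_2-\ell_3}{L-3},\qquad
R_0=\sigma^2I+U\Lambda U^T,
\]
where $U=(u_1,u_2,u_3)$ and $\Lambda=\diag(\ell_r-\sigma^2)$. The diagonal entries of $R_0$ equal $1$. Its eigenvalues are the $\ell_r$ and $\sigma^2$, and $\sigma^2\to1$.

Let $S$ be the set of observed blocks, and define $\Omega_{0,S}$ and $J_0$ from $R_0$. Both $R_0$ and the law of $S$ are invariant under translations of $\{0,1\}^\nu$ modulo $2$. So $J_0$ is invariant as well, and each character $u_r$ is an eigenvector of $J_0$.

Let $U_S$ consist of the observed rows of $U$, and put $\Gamma=U_S^TU_S$. Its entries have variance $O(1/L)$, so $\Gamma\to qI_3$ in probability. Since $(R_0)_{SS}U_S=U_S(\sigma^2I+\Lambda\Gamma)$,
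\[
U^T\Omega_{0,S}U=\Gamma(\sigma^2I+\Lambda\Gamma)^{-1}\overset{P}{\to}\diag\Big(\frac{q}{m+q\ell_r}\Big).
\]
Also $0\le u_r^T\Omega_{0,S}u_r\le1/\ell_r$. By bounded convergence,
\[
\tilde f_r:=1-\ell_r\,u_r^TJ_0u_r\to\frac{m}{m+q\ell_r}=f_r.
\]

For the full matrix, $J=J_0\otimes B^{-1}$ and $R\circ C=(m/q)\,I\otimes B$. Thus $c=\tilde f_ra$, $A\alpha=\tilde f_r\alpha$, $|\alpha|^2=\ell_r\omega$, $x=\tilde f_r^2m\omega/q$ and $\tau(c)=sx$. Lemma~\ref{lem:normal} gives
\[
\kappa(a)=\frac{1+\tilde f_r+s\tilde f_r^2f_r/(1-f_r)}{1+\tilde f_r+\tilde f_r^2+\tilde f_r^2f_r/(1-f_r)}.
\]
This is affine in $s$. Its two coefficients do not depend on the scheme, and they tend to the positive limits $1-f_r^2$ and $f_r^3$. The relative error is therefore uniform over $s\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bbgc}}
\begin{proof}
(i) For BBGC, $\tau(c)=c^TDc$ with $D=\diag(1/q_j)$. The assumption on $\lambda$ says that $C\preceq\lambda D$. The Schur product theorem gives $R\circ C\preceq\lambda R\circ D=\lambda D$. Thus $\tau(c)\ge x/\lambda$, and Lemma~\ref{lem:normal} applies.

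(ii) The covariance matrix in (i) is block diagonal, with all entries of each block equal to $m$. So $\kappa\ge\gamma(bm)$. For sharpness, apply Lemma~\ref{lem:spike}, in which BBGC has $s=1/(m\omega)$. If $b=1$, then $\omega=1$. If $b\ge2$, take $B$ with a common correlation close to $1$, so that its largest eigenvalue $\omega$ is arbitrarily close to $b$. In both cases $\kappa$ comes arbitrarily close to $1-f^2+f^3/(bm)$ for any $f\in(0,1)$. The infimum over $f$ is $\gamma(bm)$.

(iii) Here $\tau(c)=x/m$, so $\VR\le V/m$ by Lemma~\ref{lem:normal}. Letting $f\to1$ in the construction for (ii) shows that $\kappa$ approaches $1/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
(i) Under entrywise missingness $R\circ C=\diag(m_j/q_j)$. By Lemma~\ref{lem:reg}, the rate-adjusted scheme has $\tau(c)=x$. Lemma~\ref{lem:normal} gives $\kappa\ge\gamma(1)=23/27$ and $V-\VR=\alpha^TA^2\alpha\ge0$.

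(ii) Apply Lemma~\ref{lem:spike} with $b=1$, $(f_1,f_2,f_3)=(\delta,2/3,1-\delta)$ and $a^{(r)}=u_r$. The three vectors have the same squared entries, so any scheme has the same value of $s$ for all three. The numbers $k_r=1-f_r^2+sf_r^3$ satisfy
\[
\max(k_1,k_3)\ge(1-\delta)^3\max(1,s),\qquad
k_2=\frac59+\frac{8s}{27}\le\frac{23}{27}\max(1,s).
\]
Their spread is at least $(1-\delta)^3\,27/23$ for every $s\ge0$. Choose $\delta$ small and then $L$ large. By the uniformity in Lemma~\ref{lem:spike}, these choices do not depend on the scheme.

(iii) Keep the same $f_r$. Let $B$ be the identity matrix except that $B_{12}=B_{21}=1-\delta$. The vectors $v_\pm=(1,\pm1,0,\ldots,0)^T/\sqrt2$ have eigenvalues $2-\delta$ and $\delta$. Take
\[
a^{(1)}=u_1\otimes v_+,\qquad a^{(2)}=u_3\otimes v_+,\qquad a^{(3)}=u_3\otimes v_-.
\]
The quantity $s_0=(q/m)\sum_jd_ja_j^2$ is common to the three. The approximations $k_r$ to $\kappa(a^{(r)})$ in Lemma~\ref{lem:spike} satisfy
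\[
\max(k_1,k_3)\ge(1-\delta)^3\max(1,s_0/\delta),\qquad
k_2\le2\delta+s_0\le3\delta\max(1,s_0/\delta).
\]
Their spread is at least $(1-\delta)^3/(3\delta)$. Again choose $\delta$ small and then $L$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonnormal}}
\begin{proof}
Write $\|c\|^2=\E c(N)^2$. For BBGC, $\tau(c)=\sum_j\|c_j\|^2/q$.

(i) Put $\Lambda=1+(p-1)q$. By the Cauchy--Schwarz inequality,
\[
\Var\Big\{\sum_jO_jc_j(Z_j)/q\Big\}\le\tau(c)+\sum_{j\ne k}\|c_j\|\|c_k\|\le\Lambda\tau(c).
\]
Hence $V\le\{\Var(a^TX)^{1/2}+(\Lambda\tau(c))^{1/2}\}^2\le(1+\Lambda)\VR$.

(ii) Adding an independent column does not change $\kappa$, so we may assume that $L=p-1$ is even. For half of the indices $j\in\{2,\ldots,p\}$ set $(\rho_j,\chi_j)=(1/2,1)$, and for the other half set $(\rho_j,\chi_j)=(1/4,-1)$. Let $s_j=(1-\rho_j^2)^{1/2}$ and $w_j=\chi_js_j/(3\rho_j)$, so that $\sum_jw_j^2=L$. With independent standard normal $\varepsilon_0,\ldots,\varepsilon_p$, define
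\[
Z_1=\frac{\varepsilon_0}2+\frac{\varepsilon_1}{\sqrt2}+\frac1{2\sqrt L}\sum_{j\ge2}w_j\varepsilon_j,\qquad
Z_j=\rho_j\varepsilon_0+s_j\varepsilon_j\quad(j\ge2).
\]
All variances equal $1$, and $R_{1j}=\rho_j/2+O(L^{-1/2})$. The inequality $(u+v)^2\ge u^2/2-v^2$ gives, for every $y\in\mathbb R^p$,
\[
y^TRy\ge\frac{y_1^2}2+\sum_{j\ge2}\Big(s_jy_j+\frac{y_1w_j}{2\sqrt L}\Big)^2
\ge\frac{y_1^2}4+\frac12\sum_{j\ge2}s_j^2y_j^2\ge\frac{|y|^2}4.
\]

We next compute $(RJ)_{1j}$ for $j\ge2$. If $1\in S$, then $(R\Omega_S)_{1j}=0$. If $1\notin S$, then
\[
\E(\varepsilon_0\mid Z_S)=\frac1{\Lambda_S}\sum_{j\in S}\frac{\rho_jZ_j}{s_j^2},\qquad
\Lambda_S=1+\sum_{j\in S}\frac{\rho_j^2}{s_j^2}\ge\frac{1+|S|}{15}.
\]
For $j\in S$ we have $\varepsilon_j=(Z_j-\rho_j\varepsilon_0)/s_j$, while the other $\varepsilon_j$ with $j\ge1$ are independent of $Z_S$. It follows that
\[
(R\Omega_S)_{1j}=O_j\Big\{\frac{\chi_j}{6\rho_j\sqrt L}+\frac{\rho_j}{2s_j^2\Lambda_S}\Big(1-\frac1{3\sqrt L}\sum_{k\in S}\chi_k\Big)\Big\}.
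\]
Given $1\notin S$, the size $|S|$ is binomial, so $\Lambda_S^{-2}$ has mean $O(L^{-2})$. The last factor in parentheses has bounded second moment because $\sum_k\chi_k=0$. By the Cauchy--Schwarz inequality, uniformly over $j\ge2$,
\begin{equation}\label{eq:beta}
(RJ)_{1j}=\frac{mq\chi_j}{6\rho_j\sqrt L}+O(L^{-1}).
\end{equation}

Expand $g_1=\sum_{k\text{ odd}}\theta_kH_k$ in the orthonormal Hermite polynomials. They satisfy $H_k'=\sqrt kH_{k-1}$ and $\E\{H_k(Z_1)\mid Z_j\}=R_{1j}^kH_k(Z_j)$. Therefore
\[
g_{1j}=\sum_{k\text{ odd}}\theta_kR_{1j}^{k-1}H_k,\qquad \|g_{1j}\|\le\|g_1\|.
\]
For the target $\E X_1$, we have $c_1=mg_1$ and $c_j=-(RJ)_{1j}g_{1j}$ for $j\ge2$. Thus \eqref{eq:beta} gives $\tau(c)=O(1)$ and $\VR=O(1)$.

Since $g_1$ is nonlinear, $\theta_k\ne0$ for some odd $k\ge3$. The conditional mean in $\zeta$ and the term with $j=1$ have bounded variance. Hence
\begin{align*}
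\E\{\zeta H_k(\varepsilon_0)\}
&=-\theta_k\sum_{j\ge2}(RJ)_{1j}R_{1j}^{k-1}\rho_j^k+O(1)\\
&=-\frac{\theta_kmq}{6\cdot2^k}\big(2^{2-2k}-4^{2-2k}\big)\sqrt L+O(1).
\end{align*}
The coefficient of $\sqrt L$ is nonzero. So $V\ge[\E\{\zeta H_k(\varepsilon_0)\}]^2$ is at least a positive multiple of $L$ for large $L$, and $\kappa=O(1/p)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shared}}
\begin{proof}
For the shared scheme, $\tau(c)$ is the variance of the second term of $\zeta$ in \eqref{eq:V}. Hence $V\le2\Var(a^TX)+2\tau(c)\le2\VR$. For normal margins, \eqref{eq:cov} gives $\tau(c)=\alpha^TA^2\alpha+x$, and Lemma~\ref{lem:normal} gives $\VR=V$.
\end{proof}

\end{document}
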